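# Decentralized Video Streaming under Hard Per-Slot Constraints: How Many Bits Must the Access Point Broadcast?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) streams video to $N$ clients under a limit on channels or power that must hold in every slot. We ask how much the AP must broadcast for clients acting on their own states to match the optimal centralized policy. The clients are Markov decision processes of bounded size that forget their past at a uniform rate. The limit is at least proportional to $N$, and common randomness is available. Suppose also that (a) videos have bounded length, or (b) all transition probabilities are bounded below, or (c) there are at most $N^{1/4}$ client classes.

We show that, for every $\epsilon>0$ and all large $N$, a broadcast of $\log_2\log^*N+O(\log^2(1/\epsilon))$ bits per slot brings the total cost per slot within $\epsilon\sqrt N$ of the exact centralized optimum, uniformly in the horizon. In cases (a) and (b) all clients may differ. No indexability, nondegeneracy, uniqueness or stability condition is needed. In case (a) the bound improves to $\log_2\log^*N+O(\log(1/\epsilon))$, and both terms are necessary in the worst case. The results concern communication, and the policy is not claimed to be efficiently computable.

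**Index Terms:** Quality of Experience, Video Streaming, Decentralized Control, Restless Bandits.

## I. Introduction

Singh and Kumar [1] showed that multi-client video streaming can be decentralized at no loss when the AP has an *average* power constraint. One price is announced, and each client then acts on its own playback buffer. A limit on channels or on peak power must instead hold in *every* slot. For a limited number of channels, [1] proposes an index policy that compares all clients in each slot, and proves no bound on its loss.

We determine how much of the decentralization survives. The relevant scale for the total loss is $\sqrt N$, the size of the random fluctuations in total demand. A loss of order $\sqrt N$ is achieved by solving the average-constrained problem and refusing excess requests. The average-constrained value can itself be $\Theta(\sqrt N)$ below the true optimum [9]. A finer general guarantee must therefore compare directly with the optimal centralized policy, which may depend on all $N$ states in an arbitrary way.

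Our main results are the following.

1. Under the conditions in the abstract, the loss relative to that policy can be made an arbitrarily small multiple of $\sqrt N$ (Theorem 1). The number of broadcast bits depends on $N$ only through $\log_2\log^*N$. Here $\log^*N$ is the number of times $\log_2$ must be applied to $N$ to reach a value at most 1.
2. In a simple instance with videos of bounded length, $K$ broadcast symbols lose $\Omega(\sqrt N/K)-1$. Even a loss of $O(\sqrt N)$ requires $K>\frac12\log^*N$ (Theorem 2).

In the construction, all clients simulate one common copy of the optimal centralized system. The AP reports a few coarsely quantized sums. These keep the aggregate behavior of the real clients close to that of the copy, although individual real and simulated clients are in different states.

Sections II and III describe previous works and the model. Section IV states the main theorem, and Sections V–VII prove it. Section VIII gives the lower bounds, and Section IX concludes.

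## II. Previous Works

The problem is a weakly coupled MDP, the multi-action form of Whittle's restless bandit [2], [3]. We quote all losses as totals over the clients.

For heterogeneous clients, the general guarantee is $O(\sqrt N)$. It was proved by Brown and Smith [4] for finite horizons, and by Zhang, Hong and Wang [5] for average cost. The policy of [5] can be run by broadcasting a cutoff identity, which takes about $\log_2N$ bits.

Smaller losses are known under nondegeneracy conditions, together with stability conditions in the average-cost case [6]–[8]. Yan, Wang and Ying [9] use a Gaussian approximation to treat degenerate problems with identical clients, a fixed horizon and a unique fluid solution. These policies are computationally motivated and centralized.

Cummings et al. [10] study the number of bits that an informed coordinator must broadcast. For static separable convex programs they use regularized prices, with logarithmically many bits per constraint. Our communication model is a dynamic version of theirs.

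We borrow several ideas. The base policy is obtained by marginalization, as in [11] and in Theorem 1 of [1]. Shadow states follow the virtual advice of Hong et al. [12]. Lemma 1 combines layer-by-layer Gaussian complexity bounds [13] with a negative offset, as in [14]. Lemma 3 uses the short-transcript argument of adaptive data analysis [15].

## III. System Description

There are $N$ clients and slots $t=1,\dots,T$. Client $n$ has a state $s_n(t)$ in a finite set $\mathcal S$, with $s_n(1)$ fixed, and takes an action $a_n(t)$ in a finite set $\mathcal A$. It incurs a cost $c_{n,t}(s,a)\in[0,1]$ and consumes $e_{n,t}(a)\in[0,1]$ units of a resource. An idle action consumes nothing. Given states and actions, the clients move independently with known kernels $P_{n,t}(s'|s,a)$.

Every policy must satisfy
$$\sum_n e_{n,t}(a_n(t))\le M_t\quad\text{almost surely, for all }t,\tag{1}$$
where $M_t\ge\alpha N$ for a constant $\alpha\in(0,1]$. Write $\bar{\mathbb E}$ for $\frac1T\sum_{t=1}^T\mathbb E$. The cost of a policy is
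$$J=\bar{\mathbb E}\sum_n c_{n,t}(s_n(t),a_n(t)),$$
and $J^*$ is its minimum over all centralized policies.

**Definition 1 ($K$-symbol policy).** The AP and the clients share a random seed, independent of the transition noise. In each slot the AP, which sees the whole history, broadcasts one of $K$ symbols. Each client then acts as a function of the seed, its own past and present states, and the symbols received so far.

**Assumption 1 (Forgetting).** There are constants $H$ and $p>0$ with the following property. For each $n$ and each $t\le T-H$, there are a slot $t'\in(t,t+H]$ and a state $o$ such that $s_n(t')=o$ with probability at least $p$. This holds whatever the state at $t$ and however the actions are chosen.

In the model of [1], the state is the playback buffer level and the action is a resolution and a power. The cost, after rescaling, accounts for outages, outage periods and resolution. The resource is a channel or normalized power. If delivery probabilities are at most $p_{\max}<1$, Assumption 1 holds with $o$ the empty buffer, $H$ the largest buffer size and $p=(1-p_{\max})^H$.

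We consider three cases.

**(a) Bounded videos:** Assumption 1 holds with $p=1$. This occurs when each video lasts at most $H$ slots and the next begins with an empty buffer. Start times may be staggered arbitrarily. Every problem with $T\le H$ is also included.

**(b) Positive kernels:** every transition probability is at least $p$.

**(c) Client classes:** there are at most $N^{1/4}$ classes, within which the data and initial states are identical. This covers the endless videos of [1] with such classes.

Throughout, $C$ denotes constants depending only on $|\mathcal S|,|\mathcal A|,H,p,\alpha$.

## IV. Near-Optimality of a Decentralized Solution

### A. The main theorem

**Theorem 1.** Suppose that Assumption 1 and one of (a), (b), (c) hold. For every $\epsilon\in(0,\frac12]$ there is an $N_0$, depending only on $\epsilon,|\mathcal S|,|\mathcal A|,H,p,\alpha$, with the following property. For every $N\ge N_0$ and every $T$, some $K$-symbol policy satisfies (1) and
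$$J\le J^*+\epsilon\sqrt N,\qquad \log_2K\le\log_2\log^*N+C\log^2(1/\epsilon).$$
In case (a) the last term can be replaced by $C\log(1/\epsilon)$. In cases (a) and (c), $N_0\le C\epsilon^{-C}$.

Write $x\lesssim y$ for $x\le C\log^C(2/\epsilon)\,y$. It suffices to obtain $J-J^*\lesssim\epsilon\sqrt N$, and then replace $\epsilon$ by a small constant times $\epsilon^2$. We take $N$ large throughout. In cases (a) and (c), every such requirement below is met when $N\ge C\epsilon^{-C}$.

Put
$$\rho=\epsilon^2,\qquad \lambda_k=(1-p)^{\lfloor k/H\rfloor},$$
with $0^0=1$. Let $m$ be the least multiple of $H$ with $\lambda_m\le\epsilon^6$. Then $m\le C\log(1/\epsilon)$, and $m=H$ in case (a).

Consider two runs of a client that have arbitrary states and actions at slot $t$ and use the same Markov rules afterwards. By Assumption 1, their laws at slot $t+k$ are within $\lambda_k$ in total variation.

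### B. The base policy and its forecasts

Fix an optimal centralized policy. We take it to be deterministic, except that in case (c) it first relabels the clients by a uniformly random class-preserving permutation. We call its trajectory the *reference system*, mark its variables with a star, and denote its filtration by $\mathcal F_t$. Define
$$\nu_n(t,s)=\mathbb P(s^*_n(t)=s),\qquad \sigma_n(a|t,s)=\mathbb P(a_n^*(t)=a\mid s_n^*(t)=s),$$
with $\sigma$ idle where $\nu=0$. By induction on $t$, a client that follows the *base policy* $\sigma$ has the same state-action marginals as in the reference system.

For a family of functions $\varphi=(\varphi_{n,t}(s,a))$ and a lag $k\ge0$, define
$$q_n^{\varphi,k}(t,s,a)=\mathbb E^\sigma[\varphi_{n,t+k}\mid s_n(t)=s,\ a_n(t)=a],$$
$$h_n^{\varphi,k}(t,s)=\sum_a\sigma_n(a|t,s)\,q_n^{\varphi,k}(t,s,a),\qquad \Phi_n^{\varphi,k}=q_n^{\varphi,k}-h_n^{\varphi,k}.$$
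These are zero if $t+k>T$. Writing $\operatorname{sp}$ for maximum minus minimum, we have
$$\sum_a\sigma_n(a|t,s)\Phi_n^{\varphi,k}(t,s,a)=0,\qquad |\Phi_n^{\varphi,k}|,\ \operatorname{sp}h_n^{\varphi,k}(t,\cdot)\le\lambda_k\operatorname{sp}\varphi.\tag{2}$$

Along any trajectory let $\xi_n(1,s)=0$ and
$$\xi_n(t,s)=\mathbf 1\{s_n(t)=s\}-P_{n,t-1}(s|s_n(t-1),a_n(t-1)).$$
A dot denotes summation over the common client, state or action indices. Set
$$Y^{\varphi,k}(t)=\sum_n\Phi_n^{\varphi,k}(t,s_n(t),a_n(t)),\qquad \Xi^{\varphi,k}(t)=\xi(t)\cdot h^{\varphi,k}(t).$$
Thus $Y$ is the change in a forecast due to the actions, and $\Xi$ is the change due to noise. The latter has mean zero and $L^2$ norm at most $\lambda_k\sqrt N\operatorname{sp}\varphi$. Telescoping gives
$$\sum_n\varphi_{n,u}(s_n(u),a_n(u))=\bar\varphi_u+\sum_{t=1}^u\big[Y^{\varphi,u-t}(t)+\Xi^{\varphi,u-t}(t)\big],\tag{3}$$
where $\bar\varphi_u$ is the expectation of the left side in the reference system.

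We will need the following objects.

- $\Psi_n=(\Phi_n^{e,k},\Phi_n^{c,k})_{k<m}\in\mathbb R^{2m}$.
- $G_t=\sum_{n,s,a}\nu_n\sigma_n\Psi_n\Psi_n^\top$, evaluated at slot $t$. The matrix $\Pi_t$ projects onto its eigenspaces with eigenvalue below $\epsilon^2N$. The matrix $G_t^\dagger$ vanishes on these and inverts $G_t$ on the others.
- $Z(t)=(\Xi^{e,k}(t))_{k<m}$. Its covariance given the past has the form $\Gamma(t)=\sum_n\kappa_{n,t-1}(s_n(t-1),a_n(t-1))$. The $(k,l)$ entry of each $\kappa_{n,t}$ is at most $\lambda_k\lambda_l$ in absolute value.

The *monitored families* are $e$, $c$, the entries of $\kappa$, and $\psi_{n,t}=|\Pi_t\Psi_n|^2$. From now on, $\Phi_n$ and $Y$ are vectors over all monitored families and all lags. By (2), $\|\Phi_n(t,s,a)\|_1\le C$.

## V. Reproducing the Centralized Actions with Independent Clients

A *flow* is an array $y_n(t,s,a)\ge0$ with the given initial states and
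$$\sum_ay_n(t+1,s',a)=\sum_{s,a}y_n(t,s,a)P_{n,t}(s'|s,a).$$
Put $Y^y(t)=\sum_ny_n(t)\cdot\Phi_n(t)$. An $\mathcal F_t$-adapted flow describes clients who watch the reference system but have their own independent noise. We will show that they can reproduce $(1-\rho)Y^*$. The obstacle is that the reference system can exploit its own noise, and Lemma 1 bounds this advantage.

Choose a depth $L$ as follows:

- in case (a), $L=H$;
- in case (b), $L$ depends only on $\epsilon$ and the constants, and $\sum_{j\ge L}\lambda_j\le p\rho/(8L)$;
- in case (c), $L=\lceil C\log N\rceil$ with $\lambda_L\le N^{-3}$.

For $\|\theta\|_\infty\le1$ and $w\in\mathbb R^{N\times\mathcal S}$, define
$$\mathcal T_u(\theta,w)_n(s)=\max_a\Big[\langle\theta,\Phi_n(u,s,a)\rangle+\sum_{s'}P_{n,u}(s'|s,a)w_n(s')\Big],$$
with $\mathcal T_u=0$ for $u>T$. For a fixed $t$, let $\mathcal W_0=\{0\}$ and
$$\mathcal W_j=\{\mathcal T_{t+L-j}(\theta,w):\ \|\theta\|_\infty\le1,\ w\in\operatorname{conv}\mathcal W_{j-1}\}.$$
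By (2), all entries of vectors in $\mathcal W_j$ lie in $[0,Cj]$.

**Lemma 1.** For every $t$,
$$\mathbb E\sup_{W\in\mathcal W_L}\Big[\xi^*(t)\cdot W-\frac{\rho}{8L}\,\nu(t)\cdot W\Big]\le C\epsilon\sqrt N.$$

*Proof.* Let $\operatorname{gw}(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle g,x\rangle$, with $g$ standard Gaussian. We use three standard facts [16].

- Taking the convex hull preserves $\operatorname{gw}$.
- An $\ell$-Lipschitz map multiplies $\operatorname{gw}$ by at most $\ell$ (Sudakov–Fernique).
- A union of $R$ sets inside a ball of radius $r$ has width at most the largest of their widths plus $r\sqrt{2\ln R}$.

*Step 1.* We construct a partition of the clients into at most $N^{1/4}$ cells. Writing $\mathsf A$ for averaging over cells, separately for each state, we require
$$\operatorname{gw}((I-\mathsf A)\mathcal W_L)\le\epsilon\sqrt N.\tag{4}$$
We also require that, for each cell and each $s$, the numbers $\nu_n(t,s)$ are either all within a factor 2 of one another or all at most $1/N$.

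In case (c) the classes will do, since $\nu$, $\sigma$ and all $W\in\mathcal W_L$ are constant on classes.

In cases (a) and (b), let $C'$ denote constants that may also depend on $L$ and $m$. Partition the clients so that, within a cell, the data $(P_{n,u},\Phi_n(u))_{t\le u<t+L}$ differ by at most $\delta$ in $\ell^1$. A grid does this with at most $R(\delta)$ cells. In case (a), $R(\delta)=\delta^{-C}$. In case (b), $R(\delta)=\exp(C'\log^2(1/\delta))$, because lags beyond $C'\log(1/\delta)$ contribute less than $\delta/2$. By induction on $j$, every $W\in\operatorname{conv}\mathcal W_j$ varies by at most $C'\delta$ between clients of a cell.

Put $\delta_0=\epsilon/\log^2N$ and $\delta_j=\delta_0/\sqrt{R(\delta_{j-1})}$. Let $\mathsf A_j$ average over the partition at scale $\delta_j$. The number $R(\delta_L)$ is at most $(\epsilon^{-1}\log N)^C$ in case (a), and at most $\exp((\log\log N)^{C'})$ in case (b). Let $\gamma_j=\operatorname{gw}((I-\mathsf A_j)\mathcal W_j)$, so that $\gamma_0=0$.

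Write $w\in\operatorname{conv}\mathcal W_{j-1}$ as $\bar w+r$, where $\bar w=\mathsf A_{j-1}w$. Then $r$ ranges over a set of width $\gamma_{j-1}$. Discard the coordinates of $\theta$ with lag above $C\log N$, and round $(\theta,\bar w)$ to a grid of mesh $1/N$. This changes each entry of $\mathcal T_{t+L-j}(\theta,w)$ by at most $C/N$, and hence changes the width by at most $C$. The logarithm of the number of grid points is at most $C'R(\delta_{j-1})\log^2N$.

For a fixed grid point, the map $r\mapsto(I-\mathsf A_j)\mathcal T_{t+L-j}(\theta,\bar w+r)$ is $\sqrt{|\mathcal S|}$-Lipschitz. The images that arise from members of $\mathcal W_j$ have norm at most $C'\delta_j\sqrt N$. Therefore
$$\gamma_j\le\sqrt{|\mathcal S|}\,\gamma_{j-1}+C'\delta_0\sqrt N\log N+C.$$
It follows that $\gamma_L\le\epsilon\sqrt N$ for large $N$.

Finally, refine the last partition by the dyadic ranges of the numbers $\nu_n(t,s)$, grouping all values at most $1/N$ together. This multiplies the number of cells by at most $(2+\log_2N)^{|\mathcal S|}$, leaving at most $N^{1/4}$ cells. Since $I-\mathsf A=(I-\mathsf A)(I-\mathsf A_L)$, (4) holds.

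*Step 2.* Given $\mathcal F_{t-1}$, the states $s_n^*(t)$ are independent. Symmetrization, comparison of random signs with Gaussians, and (4) give
$$\mathbb E\sup_W\xi^*(t)\cdot(I-\mathsf A)W\le\sqrt{2\pi}\,\epsilon\sqrt N.$$

It remains to bound $\xi^*(t)\cdot\mathsf AW-\frac\rho{8L}\nu(t)\cdot W$. Fix a cell and a state. Let $\hat\xi$ and $\hat\nu$ be the sums of $\xi_n^*(t,s)$ and $\nu_n(t,s)$ over the cell. Then $\mathbb E\hat\xi^2\le\hat\nu$.

If the $\nu_n(t,s)$ are within a factor 2, then, since $0\le W\le CL$, this pair contributes at most $CL(\hat\xi-\rho\hat\nu/(16L))^+$. By the inequality $(x-z)^+\le x^2/(4z)$, its expectation is at most $CL^2/\rho$. The pairs with all $\nu_n(t,s)\le1/N$ contribute at most $CL$ in total, because $\mathbb E|\xi^*_n(t,s)|\le2\nu_n(t,s)$. The sum is at most $CL^2N^{1/4}/\rho\le\epsilon\sqrt N$. ∎

**Lemma 2.** There is an $\mathcal F_t$-adapted flow $y$ with
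$$\bar{\mathbb E}\,\|Y^y(t)-(1-\rho)Y^*(t)\|_1\le C\epsilon\sqrt N.$$

*Proof.* The filtration is finite, so adapted flows form a polytope. By the minimax theorem it suffices to show, for every adapted $\theta_t$ with $\|\theta_t\|_\infty\le1$, that
$$(1-\rho)\,\mathbb E\sum_t\langle\theta_t,Y^*(t)\rangle-\mathcal V\le CT\epsilon\sqrt N,\tag{5}$$
where $\mathcal V=\max_y\mathbb E\sum_t\langle\theta_t,Y^y(t)\rangle$.

By dynamic programming, $\mathcal V=\sum_n\mathbb EW_n(1,s_n(1))$, where $W(T+1)=0$ and
$$W(t)=\mathcal T_t\big(\theta_t,\mathbb E[W(t+1)|\mathcal F_t]\big).$$
Insert the reference actions in these maxima and sum over $t$. This gives
$$\mathbb E\sum_t\langle\theta_t,Y^*(t)\rangle\le\mathcal V+X,\qquad X=\sum_t\mathbb E\,\xi^*(t)\cdot W(t).$$
As $\mathcal V\ge0$, the left side of (5) is at most $(1-\rho)(X-\rho\mathcal V)$.

Let $W^j(t)$ be the optimal value when only the rewards of slots $t,\dots,t+j-1$ count. The base policy earns zero, so $W^j$ is nonnegative and nondecreasing in $j$. Also $W^L(t)\in\mathcal W_L$. Put $\Lambda=\sum_t\mathbb E\,\nu(t)\cdot W^L(t)$. We prove two estimates.

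The first is
$$\Lambda\le4L\mathcal V+T.\tag{6}$$
Fix a residue modulo $2L$. Let each client begin an optimal $L$-slot policy at every slot with this residue, and follow $\sigma$ at all other times. Given the reference history, its state law equals $\nu$ at the first such slot, and is within $\lambda_L$ of $\nu$ at the later ones.

In case (a) this law is therefore $\nu$. In case (b) it is at least $\nu/2$, since $\nu_n(t,s)\ge p$ for $t\ge2$. In case (c) it is at least $\nu-N^{-3}$. These policies earn at most $\mathcal V$ in total, and summing over the $2L$ residues gives (6).

The second estimate is
$$\sum_t\mathbb E\,\xi^*(t)\cdot(W(t)-W^L(t))\le\frac{\rho}{8L}\Lambda+T.\tag{7}$$
Fix $n,t,j$. For $t\le u\le t+j$, let $\Delta(u,s)$ be the difference between the values at slot $u$ of the problems that end at $t+j$ and at $t+j-1$. For $u<u'\le t+j$, $\Delta(u,s)$ lies between the expectations of $\Delta(u',s_n(u'))$ under the two optimal policies. Hence $\operatorname{sp}\Delta(u)\le\mathbb E[\operatorname{sp}\Delta(u')|\mathcal F_u]$.

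If $u'$ is the slot supplied by Assumption 1, then for every reference history both policies put mass at least $p$ on $o$. The inequality then gains a factor $1-p$. Iterating,
$$\operatorname{sp}\big(W_n^{j+1}(t)-W_n^j(t)\big)\le\lambda_j\,\mathbb E\big[\max_sW_n^1(t+j,s)\,\big|\,\mathcal F_t\big].$$

Sum this over $j\ge L$, $n$ and $t$, and use $|\xi^*_n\cdot f|\le\operatorname{sp}f$. The result is zero in case (a), and at most $T$ in case (c). In case (b) we have $\max_sW_n^1\le\nu_n\cdot W_n^L/p$ after the first slot, so the result is at most $\Lambda\sum_{j\ge L}\lambda_j/p\le\rho\Lambda/(8L)$. This proves (7).

By (6) and (7),
$$X-\rho\mathcal V\le\sum_t\mathbb E\Big[\xi^*(t)\cdot W^L(t)-\frac\rho{8L}\nu(t)\cdot W^L(t)\Big]+2T.$$
Lemma 1 now yields (5). ∎

Fix this flow $y$. Identity (3) holds pathwise for flows, without the noise terms. Compare it with (3) for the reference system. For every monitored family, we obtain
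$$\bar{\mathbb E}\Big|\sum_n\big[y_n(t)\cdot\varphi_{n,t}-\varphi_{n,t}(s_n^*(t),a_n^*(t))\big]\Big|\le C(\rho N+\sqrt N)\le C\epsilon^2N.\tag{8}$$

## VI. The Broadcast Policy

We first define a *shadow system* that follows the kernels $P_{n,t}$ but ignores (1). In this section unstarred variables refer to it.

Let $[x]$ round each coordinate of $x$ to the nearest multiple of $\epsilon\sqrt N$ in $[-\sqrt N/\epsilon,\sqrt N/\epsilon]$. In each coordinate,
$$|x-[x]|\le\epsilon\sqrt N+\epsilon x^2/\sqrt N.\tag{9}$$

The seed has independent parts for the common computations and for each client's own draws. Let $\mathcal G_t$ consist of the messages of Algorithm 1 and the common randomness used through slot $t$.

**Algorithm 1.** Initially, the common randomness places each client in a *reserve* $\mathcal R$ independently with probability $\rho$. In case (c) it also selects the permutation. In each slot $t$:

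1. The AP broadcasts $[Z(t)]$.
2. All clients advance the same copy of the reference system. Conditionally on $\mathcal G_{t-1}$, they couple the law of $[Z(t)]$ with the true transition law of $s^*(t)$ so as to minimize $\mathbb E|[Z(t)]-Z^*(t)|$. With fresh common randomness they sample $s^*(t)$ from this coupling, given the message. After messages of probability zero they sample from the true transition law.
3. Each $n\notin\mathcal R$ draws $a_n(t)$ with probabilities proportional to $y_n(t,s_n(t),\cdot)$.
4. The AP broadcasts $[v(t)]$, where
$$v(t)=\sum_{n\notin\mathcal R}\big[\Psi_n(t,s_n(t),a_n(t))-y_n(t)\cdot\Psi_n(t)\big].$$
5. Each $n\in\mathcal R$ in state $s$ draws $a$ with probability
$$\sigma_n(a|t,s)\big(1-\langle\Psi_n(t,s,a),\zeta_t\rangle\big),\qquad \zeta_t=\rho^{-1}G_t^\dagger[v(t)].$$

Since $|\zeta_t|\lesssim\epsilon^{-5}/\sqrt N$, the probabilities in step 5 are nonnegative. They sum to one by (2). The two messages together take $b\le Cm\log(1/\epsilon)$ bits.

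Given $\mathcal G_{t-1}$, the simulated state $s^*(t)$ has its true transition law. Thus the copy has exactly the law of the reference system, and it is independent of $\mathcal R$.

Freezing the common randomness and the messages gives each client a fixed sequence of Markov rules. Let $\mu_n(t,s,a)$ be the state-action law generated by these rules. Then $\mu_n=y_n$ for $n\notin\mathcal R$. The messages actually depend on the clients' noise, but the next lemma shows that they are too short to cause much bias.

**Lemma 3.** Let $f_n:\mathcal S\times\mathcal A\to[-1,1]$ be $\mathcal G_t$-measurable, and put
$$X=\sum_n\big[f_n(s_n(t),a_n(t))-\mu_n(t)\cdot f_n\big],\qquad V=\sum_n\mu_n(t)\cdot f_n^2.$$
Then $\mathbb P(|X|>x\sqrt N)\le2e^{-x^2/(Cb)}$, and $\mathbb E|X|\lesssim\sqrt{\mathbb EV}+\epsilon\sqrt N$.

*Proof.* Fix the common randomness. Realize all client transitions and action draws with independent uniform variables. Every frozen message string then defines a trajectory, and the actual trajectory is the one defined by the actual string.

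Write $z_n=(s_n,a_n)$. Let $g_n^k(z)$ be the expectation of $f_n(z_n(t))$ given $z_n(t-k)=z$ under the frozen rules. For $k\ge t$, let it be the constant $\mu_n(t)\cdot f_n$. Then $X=\sum_{k\ge0}X_k$, where
$$X_k=\sum_n\big[g_n^k(z_n(t-k))-g_n^{k+1}(z_n(t-k-1))\big].$$

Condition on the history before slot $t-k$. There are at most $2^{b(k+1)}$ continuations of the message string. For each of them, $X_k$ is a sum of independent centered terms of range at most $2\lambda_k$. By Hoeffding's inequality and a union bound, the actual $X_k$ has sub-Gaussian norm at most $C\lambda_k\sqrt{Nb(k+1)}$. Summing these norms proves the first claim. It also gives $\mathbb E|\sum_{k\ge m}X_k|\lesssim\epsilon^6\sqrt N$.

Next condition on the history through slot $t-m$. For each of at most $2^{bm}$ continuations, $\sum_{k<m}X_k$ is a sum of independent centered terms bounded by 2. Its variance is at most $V+\lambda_mN$, with $V$ computed for that continuation. By Bernstein's inequality, the sum divided by $\sqrt{V+\lambda_mN+1}$ has a uniformly exponential tail. The maximum over continuations therefore has $L^2$ norm at most $Cbm$. Cauchy–Schwarz proves the second claim. ∎

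Put $\beta=(1-\rho)^2$. The next two lemmas match the noise terms and the action terms in (3).

**Lemma 4.** $\ \bar{\mathbb E}\sum_k|\Xi^{e,k}(t)-\beta\,\Xi^{*e,k}(t)|\lesssim\epsilon\sqrt N$.

*Proof.* Consider two sums of $N$ independent centered vectors in $\mathbb R^m$, each vector having norm at most $C$. If the sums have covariances $\Gamma$ and $\Gamma'$, their Wasserstein-1 distance satisfies
$$d_W\lesssim N^{1/3}+|\Gamma-\Gamma'|^{1/2}.\tag{10}$$
To see this, convolve a 1-Lipschitz test function with a Gaussian of scale $r$. The function changes by $\lesssim r$, and its second and third derivatives become $\lesssim1/r$ and $\lesssim1/r^2$. Replacing the summands one at a time by Gaussians of the same covariance costs $\lesssim N/r^2$. Interpolating between the two Gaussian sums costs $\lesssim|\Gamma-\Gamma'|/r$. Now take $r$ equal to the right side of (10).

Given the entire past, the laws of $Z(t)$ and of a true reference transition's $Z^*(t)$ are laws of such sums. The latter depends only on $\mathcal G_{t-1}$. Convexity of $d_W$ and the choice of coupling in step 2 give
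$$\mathbb E|Z(t)-Z^*(t)|\lesssim\mathbb E|Z(t)-[Z(t)]|+N^{1/3}+\mathbb E|\Gamma(t)-\Gamma^*(t)|^{1/2}.$$

The first term is $\lesssim\epsilon\sqrt N$ by (9). By Lemma 3, $\mathbb E|\mathcal R|=\rho N$, and (8) applied to $\kappa$, we have $\bar{\mathbb E}|\Gamma-\Gamma^*|\lesssim\epsilon^2N$. Hence $\bar{\mathbb E}|Z-Z^*|\lesssim\epsilon\sqrt N$. The lags $k\ge m$ add at most $C\lambda_m\sqrt N$, and the factor $\beta$ adds at most $C\rho\sqrt N$. ∎

**Lemma 5.** For $\varphi\in\{e,c\}$, $\ \bar{\mathbb E}\sum_k|Y^{\varphi,k}(t)-\beta\,Y^{*\varphi,k}(t)|\lesssim\epsilon\sqrt N$.

*Proof.* Split $Y^{\varphi,k}(t)$ into four parts: the $\mu$-means of the non-reserve and reserve clients, and the fluctuations of each group about its mean.

The reserve is independent of $y$. So the non-reserve mean differs from the corresponding coordinate of $(1-\rho)Y^y(t)$ by at most $\lambda_k\sqrt{\rho N}$ in $L^1$. By Lemma 2, it remains to show that the sum of the other three parts is small.

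For $k\ge m$, both fluctuations are $\lesssim\lambda_k\sqrt N$ in $L^1$, by Lemma 3. By (2) and step 5, the reserve mean is $\lesssim\lambda_k\epsilon^{-5}\sqrt N$. These bounds sum to $\lesssim\epsilon\sqrt N$.

We treat the lags $k<m$ together. The reserve fluctuation is $\lesssim\epsilon\sqrt N$ by Lemma 3, since $V\le|\mathcal R|$. The non-reserve fluctuation is $v(t)$. By (2), the reserve mean is $-\hat G_t\zeta_t$, where
$$\hat G_t=\sum_{n\in\mathcal R}\sum_{s,a}\mu_n(t,s)\,\sigma_n(a|t,s)\,\Psi_n\Psi_n^\top$$
and $\mu_n(t,s)$ is the state marginal.

The reserve's rules differ from $\sigma$ by $\lesssim\epsilon^{-5}/\sqrt N$ in every slot. Since $\sum_k\lambda_k\le C$, the same bound holds for $|\mu_n(t,s)-\nu_n(t,s)|$. Including the sampling error of $\mathcal R$, we get $\mathbb E|\hat G_t-\rho G_t|\lesssim\epsilon^{-5}\sqrt N$. Up to an $L^1$ error $\lesssim\epsilon^{-10}$, the vector $v-\hat G_t\zeta_t$ therefore equals
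$$v-(I-\Pi_t)[v]=\Pi_tv+(I-\Pi_t)(v-[v]).$$

The last term is $\lesssim\epsilon\sqrt N$ in $L^1$, by (9) and Lemma 3. For a coordinate of $\Pi_tv$, the quantity $V$ in Lemma 3 is at most $\sum_ny_n(t)\cdot\psi_{n,t}$. The reference mean of this family is $\bar\psi_t=\operatorname{tr}(\Pi_tG_t)\le2m\epsilon^2N$. So (8) gives $\bar{\mathbb E}V\lesssim\epsilon^2N$, and Lemma 3 gives $\bar{\mathbb E}|\Pi_tv|\lesssim\epsilon\sqrt N$. ∎

Let $D_t=\sum_ne_{n,t}(a_n(t))$. By (3) and Lemmas 4 and 5,
$$\bar{\mathbb E}\,\big|D_t-\beta D_t^*-(1-\beta)\mathbb ED_t^*\big|\lesssim\epsilon\sqrt N.$$
Since $D_t^*\le M_t$, it follows that
$$\bar{\mathbb E}(D_t-M_t)^+\lesssim\epsilon\sqrt N.\tag{11}$$

Now take expectations in (3) with $\varphi=c$. The noise terms vanish, and in the reference system the action terms sum to zero. Lemma 5 thus gives
$$|J_{\rm shadow}-J^*|\lesssim\epsilon\sqrt N.\tag{12}$$

## VII. Enforcing the Constraint in Every Slot

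After step 5, the seed gives each client a fresh uniform mark in $[0,1]$. The AP announces one of a few thresholds, and clients with smaller marks are *blocked*: they must idle in that slot. Blocking does not affect the shadow system.

**Lemma 6.** There are at most $\log^*N+C\log(1/\epsilon)$ thresholds, determined by $\mathcal G_t$, with which the AP always enforces (1) and blocks $\lesssim\epsilon\sqrt N$ clients per slot on average.

*Proof.* Let $d_t=\sum_n\mu_n(t)\cdot e_{n,t}$. By Lemma 3, there is an $x_*\lesssim1$ with $2^{-x_*}\le\epsilon$ and
$$\mathbb P(|D_t-d_t|>x\sqrt N/2)\le2\cdot4^{-x}\quad\text{for }x\ge x_*.$$
Put
$$X=(D_t-M_t)^+,\qquad w=(d_t-M_t-x_*\sqrt N/2)^+,\qquad U=(X-w)^+/\sqrt N.$$
We have $w\le X+(|D_t-d_t|-x_*\sqrt N/2)^+$, so $\mathbb Ew\le\mathbb EX+\epsilon\sqrt N$. Also $U\le x_*/2+|D_t-d_t|/\sqrt N$, so $\mathbb P(U>x)\le2\cdot4^{-x}$ for $x\ge x_*$.

Let $x_1=\epsilon$. Set $x_{j+1}=2x_j$ while $x_j<x_*$, and $x_{j+1}=2^{x_j}$ afterwards. Stop at the first $x_j\ge\sqrt N$. This produces the stated number of levels. The thresholds are
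$$\tau_j=\min\{1,\ 2(w+x_j\sqrt N)/(\alpha N)\}.$$
The AP announces the least $j$ that makes the slot feasible. One exists because the last threshold is 1.

Let $x_i$ be the least level with $x_i\ge U$. Then
$$\mathbb Ex_i\le\epsilon+2\,\mathbb EU+\sum_{x_j\ge x_*}2^{x_j}\cdot2\cdot4^{-x_j}\le5\epsilon+2\,\mathbb EX/\sqrt N.$$

Suppose that $X>0$ and $\tau_i<1$. Given the shadow actions, the consumption blocked by $\tau_i$ has mean $\tau_iD_t\ge2\max\{X,\epsilon\sqrt N\}$. By the Chernoff bound, it falls below $X$ with probability at most $e^{-\epsilon\sqrt N/4}$. The expected number of blocked clients is therefore at most $N\,\mathbb E\tau_i+Ne^{-\epsilon\sqrt N/4}$. Average over $t$ and use (11). ∎

*Proof of Theorem 1.* Each real client maintains a shadow state and performs the shadow action unless it is blocked. When its two states agree and it is not blocked, the shadow copies the real transition. Otherwise the shadow transition is simulated from the seed. The shadows then have the law studied in Section VI. Consumption depends only on actions, so Lemma 6 gives (1).

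The AP can compute both messages and the blocking level itself, and it sends them as one symbol. Hence
$$K\le2^b\big(\log^*N+C\log(1/\epsilon)\big),$$
which gives the claimed numbers of bits.

The real and shadow costs of a client differ only when it is blocked or its two states differ. Each period of disagreement begins with a blocking. Until the states meet again, the real noise is independent of the shadow system and the marks, which together determine the real actions. Apply Assumption 1 to the shadow, and then to the real client conditionally on the shadow system and the marks. The states meet within any $H$ slots with probability at least $p^2$.

Each blocking therefore costs at most $C$ in expectation. Lemma 6 and (12) give $J-J^*\lesssim\epsilon\sqrt N$. ∎

**Corollary 1.** If the data are time-invariant or periodic, Theorem 1 also holds, under the same assumptions, for the infinite-horizon average cost.

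*Proof.* Let $T$ be a large multiple of the period. Restart the policy every $T$ slots with a fresh seed, returning the shadows to their initial states. The resulting disagreements cost at most $CN/T$ per slot. Truncating an infinite-horizon policy shows that the limit superior of the $T$-slot optimum is at most the optimal average cost. Apply Theorem 1 with $\epsilon/2$ and take $T$ large. ∎

## VIII. Lower Bounds on the Broadcast

Consider the following instance of case (a), with the buffer dynamics of [1]. There are $M=3N/5$ channels, where $N$ is a multiple of 5. All clients play consecutive three-slot videos in step, each starting from an empty buffer. The horizon is a multiple of 3. A transmission succeeds with probability $1/2$ and supplies two slots of play. The cost is the number of empty buffers.

**Theorem 2.** In this instance:

(i) There is an absolute constant $c>0$ such that, for large $N$, every $K$-symbol policy has $J-J^*\ge c\sqrt N/K-1$.

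(ii) If $K\le\frac12\log^*N$, then $(J-J^*)/\sqrt N\to\infty$, uniformly over $K$-symbol policies.

*Proof.* Fix one video. Let $A$ be the number of transmissions in its first slot. Let $U$ be the number in its second slot that go to clients with empty buffers. The expected cost of the video is $3N-\mathbb EA-\mathbb EU/2$.

A centralized policy attains $A=M$ and $U=\min\{M,N-\mathrm{Bin}(M,\frac12)\}$, so that $\mathbb EU=M-o(1)$. Relative to it, any policy loses at least
$$\mathbb E(M-A)+\tfrac12\mathbb E(M-U)-o(1).$$

Condition on the seed and on everything up to the first-slot actions. If $A<0.55N$, then $M-A>0.05N$, which suffices for both claims. Otherwise, symbol $k$ in the second slot produces
$$U_k=a_k+\sum_{n\in S_k}X_n.$$
Here $a_k\le0.45N$ and the set $S_k$ are fixed, and the failure indicators $X_n$ are independent fair bits. The AP must choose a symbol with $U_k\le M$. Call $k$ *large* if $|S_k|\ge N/10$. Every other symbol has $U_k\le0.55N$.

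(i) For large $k$, each value of $U_k$ has probability $O(1/\sqrt N)$. For an integer $w\le0.05N$, a union bound gives $\mathbb P(M-U<w)=O(Kw/\sqrt N)$. Take $w=\lfloor c'\sqrt N/K\rfloor$ with $c'$ small. Then $\mathbb E(M-U)\ge w/2$, which proves (i).

(ii) Fix $B\ge1$, and suppose that the conditional expectation of $M-U$ is at most $B\sqrt N$. Put $b_k=(M-\mathbb EU_k)/\sqrt N$. For $15\sqrt{\ln4K}\le x\le\sqrt N/2$, let $\mathbb Q$ be the law under which the $X_n$ are independent with mean $\frac12+x/\sqrt N$.

Let $\mathcal E$ be the event that every $U_k$ is within $x\sqrt N/20$ of its $\mathbb Q$-mean. Hoeffding's inequality gives $\mathbb Q(\mathcal E)\ge\frac12$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\ge\frac{\mathbb Q(\mathcal E)^2}{\mathbb E(d\mathbb Q/d\mathbb P)^2}\ge\tfrac14(1+4x^2/N)^{-N}\ge\tfrac14e^{-4x^2}.$$

A symbol with $b_k<x/20$ must be large, and it is infeasible on $\mathcal E$. On $\mathcal E$, every symbol also satisfies $M-U_k\ge(b_k-2x)\sqrt N$. Hence some symbol has
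$$x/20\le b_k\le2x+4Be^{4x^2}.\tag{13}$$

Let $x_0=\max\{C_B,15\sqrt{\ln4K}\}$ and $x_{j+1}=21(2x_j+4Be^{4x_j^2})$. Choose the constant $C_B$ so large that $x_{j+1}^3\le2^{x_j^3}$ for all $j$. The intervals (13) for $x_0,x_1,\dots$ are disjoint. As there are only $K$ symbols, $x_K>\sqrt N/2$. It follows that
$$\log^*N\le K+\log^*K+O_B(1).$$
For large $N$ this contradicts $K\le\frac12\log^*N$. The argument is uniform over the conditioning, and $B$ is arbitrary. ∎

Thus, in case (a), for fixed $\epsilon$ and large $N$, the worst-case number of bits needed for loss $\epsilon\sqrt N$ lies between
$$\max\{\log_2\log^*N,\ \log_2(1/\epsilon)\}-O(1)\quad\text{and}\quad\log_2\log^*N+C\log(1/\epsilon).$$

## IX. Concluding Remarks

Under an average constraint, a fixed price decentralizes optimal streaming [1]. Under a per-slot constraint, in cases (a)–(c), a nearly constant number of bits per slot recovers the centralized optimum up to any fixed fraction of $\sqrt N$. This holds even when the average-constrained relaxation is itself inaccurate at that scale.

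The policy simulates the optimal centralized system, and $N_0$ is very large, so the theorem does not give a practical algorithm. We have not treated endless videos in which all clients differ and some transitions are impossible. Only Lemmas 1 and 2 would need to be extended for that case. We also do not know whether $\log^2(1/\epsilon)$ can be reduced to $\log(1/\epsilon)$ in cases (b) and (c).

## References

[1] R. Singh and P. R. Kumar, "Optimal decentralized dynamic policies for video streaming over wireless channels," arXiv:1902.07418, 2019.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[3] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, 1990.

[4] D. B. Brown and J. E. Smith, "Index policies and performance bounds for dynamic selection problems," *Management Science*, 2020.

[5] X. Zhang, Y. Hong and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

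[6] N. Gast, B. Gaujal and C. Yan, "Exponential asymptotic optimality of Whittle index policy," *Queueing Systems*, 2023.

[7] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption," arXiv:2405.17882, 2024.

[8] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[9] C. Yan, W. Wang and L. Ying, "Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation," arXiv:2410.15003, 2024.

[10] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," *ITCS*, 2016.

[11] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, 1966.

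[12] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *NeurIPS*, 2023.

[13] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, 2002.

[14] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
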